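# Rigidity of MYCIN Rule Bases with Generic Strengths

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep rule base that uses the MYCIN combination functions (MIN, multiplication and probabilistic sum on $[0,1]$) cannot in general be reduced to a flat one. We ask whether it can be rewritten at all. Call a rule base *rigid* if it is, up to trivial simplifications, the only one with its input-output behavior. For single-premise rules, with every derived proposition concluded by at least two rules, we give an exact criterion: a structure is rigid for almost all strengths if and only if its graph, with directions ignored, has no cycle of length two or three. The competing single-premise rule bases may have any size, depth and strengths.

We then treat layered rule bases with conjunctive premises, in which each derived proposition has at least two rules and their premise sets are disjoint. For almost all strengths, every equivalent rule base explains almost every case in the same way, so no layer can be removed. Finally, a single-premise rule base that meets the criterion and has rational strengths outside an exceptional hypersurface can be recovered from a fixed grid of exact cases. The time is polynomial in its size and its number of derivation paths.

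**Key Words:** Rule bases with uncertainty, certainty factors, theoretical terms, identifiability, irreducible polynomials.

## 1 Introduction

The intermediate propositions of an expert system are never observed. A knowledge engineer invents them, and another engineer might obtain the same conclusions from quite different ones. In classical logic they can even be removed altogether. This removal, called *reduction*, was proposed in [Ginsberg, 1988] as a tool for analyzing rule bases.

Ling and Valtorta [1995] determined which uncertainty combination functions permit reduction, and showed that those of MYCIN do not. They went on to describe the structure of such a rule base as "rigid", meaning hard to convert into any equivalent form. The term is used informally. Their argument rules out an equivalent *flat* rule base for an example, and does not address other deep ones.

We take the word literally. **When does the behavior of a MYCIN rule base determine its intermediate propositions, its rules and its strengths?**

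The answer is not "always", because the calculus has hidden identities. Writing $\oplus$ for probabilistic sum, we have for all $x$ and $Y$

$$0.4x\ \oplus\ 0.5\,(0.8x\oplus Y)\;=\;0.75\,\bigl(0.8x\ \oplus\ \tfrac23\,(0.4x\oplus Y)\bigr).$$

The evidence $x$ enters a chain at two levels, and its two strengths have changed places. The rules on the left form a triangle. Our main theorem says that, for single-premise rules and almost all strengths, triangles and parallel rules are the only obstacles to rigidity. Without them, each intermediate proposition that combines two or more rules is determined by the observable behavior, however deep it lies. The proof rests on an irreducibility theorem for products of polynomials.

Section 2 fixes the model. Section 3 proves the criterion, Section 4 treats conjunctive premises, and Section 5 gives the recovery algorithm. Related work and conclusions occupy Sections 6 and 7. The irreducibility theorem is proved in the Appendix.

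## 2 The Model and the Problem

### 2.1 Rules with Certainty Factors

We use the MYCIN model of [Ling and Valtorta, 1995]. Propositions are *inputs* $x_1,\dots,x_n$, *intermediate* propositions, or *outputs*. The last two kinds are called *derived*. A rule $e$ has a nonempty set of premises, a derived conclusion, and a strength $r_e\in[0,1]$. There is no recursion, and outputs are not used as premises.

The *value* $F_w$ of a proposition $w$ is its certainty as a function of the input certainties in $[0,1]^n$. For a derived proposition,

$$F_w=\bigoplus_{e\text{ concludes }w} r_e\cdot\min\{F_u: u\text{ is a premise of }e\},\qquad a\oplus b=a+b-ab .$$

An input that is not asserted has certainty 0. Two rule bases are *equivalent* if their outputs have the same values. The *depth* of a rule base is the length of its longest chain of rules.

### 2.2 Chain Nets and Their Simplification

A *chain net* is a rule base whose rules have one premise each. We view it as an acyclic multigraph with an edge $u\to w$ for each rule. Its values are polynomials that vanish at the origin and satisfy

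$$1-F_w=\prod_{e:\,u\to w}(1-r_eF_u).\tag{1}$$

Suppose all strengths are positive and every derived proposition has a rule. By induction, the highest-degree part of $F_w$ is then a single monomial, and $\deg F_w$ is the number of paths from the inputs to $w$. From now on, "reducible" and "irreducible" refer to polynomials over $\mathbb C$.

The following *simplifications* do not increase depth, and do not change the value of any surviving proposition.

1. Delete a rule of strength 0. Delete, with its rules, an intermediate proposition that no rule concludes or no rule uses.
2. Bypass an intermediate proposition $v$ concluded by a single rule $u\to v$ of strength $r$. Each rule $v\to w$ of strength $s$ becomes a rule $u\to w$ of strength $rs$.
3. Replace a rule $v\to w$ of strength 1, with $v$ intermediate, by copies of the rules concluding $v$, redirected to $w$.
4. Merge two intermediate propositions whose lists of rules have the same premises and strengths.

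A chain net is *normal* if no simplification applies. Every chain net can be simplified to a normal one: treat the propositions in topological order, and then delete the unused ones. We call any such result a *normal form* of the net.

### 2.3 The Rigidity Problem

**Definitions.** A *structure* is a chain net with its strengths erased, in which every derived proposition is concluded by at least two rules and every intermediate proposition leads to an output. A *short cycle* is either a pair of parallel rules $u\to w$, or a triangle $u\to v$, $v\to w$, $u\to w$. These are the cycles of length two and three when directions are ignored. A chain net $N$ is *rigid* if every normal chain net equivalent to $N$ equals $N$, up to renaming intermediate propositions.

We give structures strengths in $(0,1)$, and "almost all" refers to Lebesgue measure. The competing net is not required to have the same size or depth as $N$, to avoid short cycles, or to have generic strengths.

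## 3 A Necessary and Sufficient Condition for Rigidity

**Theorem 3.1** *Let $S$ be a structure.*

1. *If $S$ has no short cycle, it is rigid for all strengths outside the zero set of a nonzero polynomial with rational coefficients.*
2. *If $S$ has a short cycle, it fails to be rigid on a set of strengths of measure at least $1/2$.*

### 3.1 Rewriting a Short Cycle

**Proof of Theorem 3.1(2):** Let $N$ be $S$ with strengths in $(0,1)$.

Suppose first that there are parallel rules $u\to w$ of strengths $a$ and $b$. For $s<1$ close to 1, the polynomial $sT^2-(a+b)T+ab$ has two roots $a',b'\in(0,1)$. Comparing coefficients gives

$$ax\oplus bx=s\,(a'x\oplus b'x).\tag{2}$$

Introduce a proposition $w'$ with two rules from $u$, of strengths $a'$ and $b'$. Replace the parallel rules by one rule $w'\to w$ of strength $s$. Since $b'$ determines $s$, we can choose $s$ so that $b'$ is not a strength of $N$.

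Suppose next that there is a triangle, in which $u\to v$, $v\to w$ and $u\to w$ have strengths $t$, $b$ and $a$. Assume $a<t$, which holds on a set of measure $1/2$. Put $s=b+a(1-b)/t$ and $b'=b/s$. Both lie in $(0,1)$, and

$$ax\oplus b\,(tx\oplus Y)=s\,\bigl(tx\oplus b'(ax\oplus Y)\bigr),\tag{3}$$

because both sides equal $b+a(1-b)x-b(1-ax)(1-tx)(1-Y)$.

We apply (3) with $x=F_u$ and with $Y$ the combined contribution of the other rules concluding $v$. Let $v'$ be a copy of $v$ with $t$ replaced by $a$. Let $w'$ have the rules $u\to w'$ and $v'\to w'$, of strengths $t$ and $b'$. Replace $u\to w$ and $v\to w$ by one rule $w'\to w$ of strength $s$. Outside a null set, $b'$ is not a strength of $N$.

In both cases the new net is equivalent to $N$. Its strengths lie in $(0,1)$, and every derived proposition except possibly $w$ has at least two rules. Simplification can therefore only delete unused propositions, bypass $w$, or merge propositions. None of these steps removes the strength $b'$, so a normal form of the new net differs from $N$. □

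### 3.2 Structures without Short Cycles

The *span* of a rule $u\to v$ is the smallest set of propositions that contains $u$ and $v$, and contains every derived proposition all of whose premises it contains. A rule $u\to w$ is *isolated* if no span contains both $u$ and another premise of $w$.

In a structure without short cycles, the span of $u\to v$ is $\{u,v\}$, since the first proposition added would complete a triangle. For the same reason, every rule of such a structure is isolated.

For a set $I$ of rules with a common conclusion, write

$$P_I=\prod_{(e:\,u\to w)\in I}(1-r_eF_u).$$

We will also restrict these polynomials to the *test plane* $x_i=y+iz$ $(i=1,\dots,n)$, whose coordinates are $y$ and $z$.

**Theorem 3.2** *Let $S$ be a structure without parallel rules. For all strengths outside the zero set of a nonzero polynomial with rational coefficients, the following hold, both in $n$ variables and on the test plane.*

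*(i) Different propositions have different values.*

*(ii) For each rule $e:u\to w$, the polynomial $1-r_eF_u$ is irreducible.*

*(iii) If $I$ consists of at least two rules with a common conclusion, one of them isolated, then $P_I-\lambda$ is irreducible for every complex $\lambda\ne0$.*

**Proof:** See Appendix.

We call strengths satisfying (i)–(iii) *regular*. It is essential that (iii) covers every nonzero $\lambda$, since a competing net is free to choose its own strengths.

**Lemma 3.3** *Let $N$ be a structure without parallel rules, with regular strengths and values $F$. Let $N'$ be a normal chain net with values $G$. Suppose $G_{v'}=\theta F_v$, where $\theta\neq0$ and $v'$ is an input or is concluded by at least two rules.*

*(a) If $v$ is an input, then $v'=v$ and $\theta=1$.*

*(b) If $v$ is concluded by an isolated rule, then $\theta=1$. Moreover, for every isolated rule $e:u\to v$ there is a rule $u'\to v'$, of strength $s$ say, with $sG_{u'}=r_eF_u$. If all rules concluding $v$ are isolated, this matches them bijectively with the rules concluding $v'$.*

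**Proof:** Part (a) follows by comparing degrees.

For (b), let $I$ be the set of all rules concluding $v$. Since $\deg F_v\geq2$, the proposition $v'$ is not an input. By (1), $1-G_{v'}$ is reducible. But

$$1-G_{v'}=\theta\bigl(P_I-(1-1/\theta)\bigr),$$

so (iii) forces $\theta=1$.

Let the rules concluding $v'$ have strengths $s_k$ and premise values $G_k$. Then $\prod_k(1-s_kG_k)=P_I$. Every factor on either side equals 1 at the origin. By (ii) and unique factorization, $I$ splits into nonempty sets $I_k$ with $1-s_kG_k=P_{I_k}$.

Suppose $I_k$ contains an isolated rule and at least one other rule. Then $\deg G_k\ge2$, so $G_k$ is the value of an intermediate proposition. Since $N'$ is normal, that proposition has at least two rules and $s_k<1$. Hence

$$P_{I_k}-(1-s_k)=s_k(1-G_k)$$

is reducible, contrary to (iii). Each isolated rule therefore forms a set $I_k$ by itself. □

**Proof of Theorem 3.1(1):** Let $N$ be $S$ with regular strengths, and let $N'$ be normal and equivalent to $N$.

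Each output $w$ of $N'$ has at least two rules. It has at least one because $F_w\ne0$. If it had only a rule $u'\to w$ of strength $s$, then $G_{u'}=F_w/s$, so $u'$ would be intermediate. Lemma 3.3 would give $s=1$, contradicting normality.

Now apply Lemma 3.3 repeatedly, working backward from the outputs. Whenever it gives $sG_{u'}=r_eF_u$, a further application gives $G_{u'}=F_u$ and $s=r_e$. Thus every proposition $v'$ of $N'$ has the value of a proposition $\varphi(v')$ of $N$, which is unique by (i). The rules concluding $v'$ correspond bijectively to those concluding $\varphi(v')$, with equal strengths and with premises related by $\varphi$.

The map $\varphi$ fixes inputs and outputs, and sends intermediate propositions to intermediate propositions. It is onto because each intermediate proposition of $N$ leads to an output. If it were not one-to-one, choose two propositions whose common image is earliest in a topological order of $N$. They would have identical lists of rules, contradicting normality. □

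### 3.3 What Remains When the Hypotheses Fail?

A triangle somewhere in a net does not destroy the rigidity of all of it.

**Theorem 3.4** *Let $N$ be a structure without parallel rules, with regular strengths. Suppose a path of isolated rules leads from an intermediate proposition $v$ to an output. Then every chain net equivalent to $N$ has an intermediate proposition whose value is a nonzero constant multiple of $F_v$.*

**Proof:** Pass to a normal form of the other net. As in the preceding proof, the output at the end of the path has at least two rules there. Apply Lemma 3.3(b) to each rule of the path in turn, starting from that output. □

On the other hand, the exceptional strengths in Theorem 3.1(1) cannot be dispensed with. Expanding both sides shows that

$$\tfrac12\bigl(\tfrac13x_1\oplus\tfrac13x_2\bigr)\oplus\tfrac15\bigl(\tfrac23x_1\oplus\tfrac23x_2\bigr)
=\tfrac9{10}\Bigl[\tfrac13\bigl(\tfrac13x_1\oplus\tfrac23x_2\bigr)\oplus\tfrac13\bigl(\tfrac23x_1\oplus\tfrac13x_2\bigr)\Bigr].$$

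The net on the left has no short cycle. Neither of its intermediate values appears on the right, even up to a constant factor.

## 4 Rigidity with Conjunctive Premises

With conjunctions, the wording of a rule base need not be unique, because

$$r\min(a,b)\oplus tc=\min(ra\oplus tc,\ rb\oplus tc).$$

What can be unique is the reasoning that the rule base applies to a case.

A *selection* $\sigma$ chooses one premise from each rule of a rule base $R$, and so defines a chain net $R_\sigma$. It is *active* at an input vector $x$ if every chosen premise has the least certainty among the premises of its rule. In that event $R_\sigma$ and $R$ assign the same certainties at $x$.

An *explanation* of $x$ in $R$ is a normal form of $R_\sigma$, for some $\sigma$ active at $x$. It records the decisive premises, the strengths applied to them, and the intermediate certainties that result.

**Theorem 4.1** *Let $R$ be a rule base in which each output is concluded by at least two rules and each intermediate proposition by at least one. Let its strengths be algebraically independent over $\mathbb Q$, as almost all strengths are. Let $R'$ be any rule base equivalent to $R$. Then for almost every input vector $x$, if $x$ has an explanation $E$ in $R$ without short cycles, every explanation of $x$ in $R'$ equals $E$ up to renaming.*

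**Proof:** In simplifying $R_\sigma$, one can only delete unused propositions and bypass propositions that have a single rule. Each surviving strength is the original strength of its own rule, multiplied by strengths of rules that have been bypassed. Thus a normal form of $R_\sigma$ is a structure with algebraically independent strengths. If it has no short cycle, it is rigid by Theorem 3.1.

There are finitely many pairs of selections $(\sigma,\sigma')$ for $R$ and $R'$. When $R_\sigma$ and $R'_{\sigma'}$ are not equivalent, their outputs agree only on the zero set of a nonzero polynomial. Let $Z$ be the union of these null sets.

Take $x\notin Z$, and let $\sigma$ and $\sigma'$ be active at $x$. The outputs of $R_\sigma$ and $R'_{\sigma'}$ agree at $x$, so these nets are equivalent. Rigidity gives the conclusion. □

Call $R$ *layered* if its inputs form layer 0 and all premises of each rule lie in the layer just below its conclusion.

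**Corollary 4.2** *Let $R$ be layered, with an output in layer $d$. Suppose each derived proposition is concluded by at least two rules, and rules with the same conclusion have disjoint sets of premises. For almost all strengths, a rule base $R'$ is equivalent to $R$ if and only if the two give the same explanation of almost every input vector. In particular, every rule base equivalent to $R$ has depth at least $d$.*

**Proof:** Each $R_\sigma$ has no parallel rules, by disjointness, and no triangles, by layering. Simplification only deletes its unused propositions. So Theorem 4.1 applies to every explanation, and every explanation has depth at least $d$. Neither selection nor simplification increases the depth of $R'$.

Conversely, equal explanations give equal outputs almost everywhere, and hence everywhere by continuity. □

For these rule bases the impossibility of partial reduction holds in a strong form. Not one layer can be saved, however many rules and propositions are added.

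## 5 Complete Synthesis from Chosen Cases

Fitting strengths to arbitrary cases is NP-hard under probabilistic sum, even for a flat chain net of known structure [Ling and Valtorta, 1995, Theorem 5.2]. Those authors suggest that well-chosen examples might help. For the nets of Theorem 3.1(1), one list of examples reveals both the structure and the strengths.

**Theorem 5.1** *Let $N$ be an unknown structure without short cycles, with regular rational strengths. Let $D$ be a known bound on the number of paths from the inputs to any one output. A deterministic algorithm computes $N$ from its exact outputs on the $(D+1)^2$ input vectors*

$$x_i=\frac{p+iq}{(n+1)D}\quad(1\le i\le n),\qquad p,q\in\{0,\dots,D\}.$$

*Its running time is polynomial in $D$ and the binary size of $N$.*

**Proof:** We use two known results. First, polynomials in one or two variables over $\mathbb Q$ can be factored in time polynomial in their degree and coefficient length [Kaltofen, 1985].

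Second, let $f(y,z)$ have positive degrees $m$ in $y$ and $m'$ in $z$. By [Ruppert, 1999], $f$ is reducible if and only if the equation

$$(U/f)_z=(V/f)_y$$

has a nonzero polynomial solution in which $U$ has degrees at most $(m-1,m')$ and $V$ has degrees at most $(m,m'-2)$. After clearing denominators, this is a linear system. Its matrix $M(f)$ has polynomial size, and its entries are linear in the coefficients of $f$.

The given input vectors form a grid on the test plane. Interpolation therefore yields each output value as a polynomial in $y,z$. Apply the following procedure to each of these polynomials.

> **Expand**$(F)$. Factor $1-F$ into irreducible polynomials $1-h$ with $h(0,0)=0$. For each $h$:
>
> 1. If $h=r(y+iz)$, record a rule of strength $r$ from $x_i$.
> 2. Otherwise let $r$ be the real root of the polynomial $\det\bigl(M(h-c)^{\mathsf T}M(h-c)\bigr)$ in $c$. Record a rule of strength $r$ from a proposition with value $h/r$. If this value is new, call Expand$(h/r)$.

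Suppose $F=F_w$. By (1) and (ii), the polynomials $h$ are exactly the $r_eF_u$ for the rules $e:u\to w$. If $u$ is derived, then (1) and (iii) show that $h-c$ is reducible precisely when $c=r_e$. So the determinant has the single real root $r_e$, which is rational and is found by factoring. By (i), two occurrences of a value belong to the same proposition. The procedure thus returns $N$, with one call for each derived proposition.

Unfolding the part of $N$ below a proposition gives a tree with at most $D$ leaves and $2D$ edges. Hence every $F_u$ has degree at most $D$ and coefficients of polynomial length, and each call takes polynomial time. □

The number of paths is the number of rules that an attempted reduction would write down before merging duplicates. It is polynomial in the size of $N$ for bounded depth, and for logarithmic depth with bounded in-degree. In general it can be exponential.

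## 6 Related Work

The closest work is [Ling and Valtorta, 1995, Section 3.3], which supplies the model, the failure of full reduction, and the informal notion of rigidity. That section also asserts that partial reduction is impossible when the conditions for reduction fail. Corollary 4.2 proves a precise version of this assertion. Identity (2), read from right to left, removes an intermediate proposition and shows that some hypothesis is needed.

Uniqueness questions of this kind are well studied for neural networks. Fefferman [1994] proved that generic fully connected tanh networks are determined by their input-output maps, up to permutations and sign changes. Vlačić and Bölcskei [2019] allow arbitrary connectivity for a constructed family of sigmoids, and our fourth simplification corresponds to their exclusion of clones. Polynomial activations are treated in [Kohn et al., 2026] and [Dahlgren et al., 2026]. In all these models a unit applies an activation function to a weighted sum, so the results do not cover (1). We know of no earlier criterion for uniqueness in terms of short cycles.

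Kearns and Mansour [1998] used polynomials to identify hidden structure in restricted two-layer noisy-OR networks. Schapire [1994] learns probabilistic read-once formulas, and Gupta et al. [2014] reconstruct random arithmetic formulas. Our nets have arbitrary depth and may share both inputs and intermediate propositions.

On the algebraic side, Stein [1989] bounded the number of constants $\lambda$ for which $f-\lambda$ is reducible, when $f$ is not a composite polynomial. Petravchuk and Iena [2007] showed that a product of algebraically independent irreducible polynomials plus a constant is irreducible for all but finitely many constants. A single nonzero exception could permit a rewriting, as in (3), so we have to exclude all of them. Differentiating a factorization with respect to a parameter is a familiar device in this subject; see [Bodin et al., 2007]. Lemma 8.1 below is a form of the unit theorem of [Rosenlicht, 1961].

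## 7 Conclusions

For single-premise MYCIN rules and almost all strengths, rigidity of a structure is decided by its short cycles. When there are none, the intermediate propositions are fixed by the observable behavior, and they can be computed from it. For the layered conjunctive rule bases of Corollary 4.2, the same uniqueness holds for the explanation of almost every case.

These results have three limitations. First, they concern exact equivalence with nonnegative certainty factors, and say nothing about approximation or noisy cases. Second, the recovery algorithm handles only single-premise rules. Third, when short cycles are present we have not described all the equivalent nets. In particular, we do not claim that identities (2) and (3) generate them.

## 8 Appendix

This appendix proves Theorem 3.2. We work on the test plane. A *curve* is the zero set of an irreducible polynomial in $\mathbb C[y,z]$, and $K$ denotes an algebraically closed subfield of $\mathbb C$. A derivation of the field $\mathbb C$ acts on polynomials coefficient by coefficient, and does not raise degrees.

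**Lemma 8.1** *Let $\partial$ be a derivation of $\mathbb C$ that vanishes on $K$. Let $g\in K[y,z]$ be irreducible, and let $A\in\mathbb C[y,z]$ have no zero on the curve $g=0$. Then $\partial A\equiv\kappa A\pmod g$ for some $\kappa\in\mathbb C$.*

**Proof:** The smooth projective model $X$ of the curve is defined over $K$, and so are its finitely many points at infinity. The divisor of $A$ is supported on these points. Riemann–Roch spaces commute with extension of the ground field, so this is also the divisor of a function $A_0\in K(X)$. Thus $A=\alpha A_0$ on $X$, with $\alpha\in\mathbb C^*$.

Expand the coefficients of $A$ in a $K$-basis of $\mathbb C$ containing $\alpha$. Since $\mathbb C$ and $K(X)$ are linearly disjoint over $K$, this shows that $A_0$ is represented by a polynomial in $K[y,z]$. Write $A=\alpha A_0+gE$ and apply $\partial$. The claim follows with $\kappa=\partial\alpha/\alpha$. □

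In the next two lemmas, $f_1,\dots,f_k\in K[y,z]$ are nonconstant and $k\ge2$. The numbers $c_1,\dots,c_k$ are algebraically independent over $K$, and

$$g_i=f_i-c_i,\qquad P=g_1\cdots g_k .$$

**Lemma 8.2** *Suppose the $f_i$ are pairwise algebraically independent and each $g_i$ is irreducible. If $P-\lambda$ is reducible for some $\lambda\neq0$, then there is a curve on which $P=\lambda$ and some $f_j$ is constant.*

**Proof:** For $i\neq l$, the image of $(f_i,f_l)$ is a dense constructible subset of $\mathbb C^2$ defined over $K$. It therefore contains $(c_i,c_l)$. So the distinct curves $g_i=0$ and $g_l=0$ meet.

Write $P-\lambda=AB$, with $A$ irreducible and $\deg A\le\frac12\deg P$. Choose $j$ so that $g_j$ has least degree, and put $Q=P/g_j$. Since $c_j$ is transcendental over $K(c_i:i\ne j)$, there is a derivation $\partial$ of $\mathbb C$ that vanishes on the algebraic closure of this field and has $\partial c_j=1$. Then

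$$B\,\partial A+A\,\partial B=-Q-\partial\lambda.\tag{4}$$

On each curve $g_i=0$ we have $AB=-\lambda\ne0$. For $i\neq j$, Lemma 8.1 gives $\partial A\equiv\kappa_iA\pmod{g_i}$. Evaluating at intersection points shows that all the $\kappa_i$ have a common value $\kappa$. Hence $Q$ divides $\partial A-\kappa A$.

*Case 1: $\partial A=\kappa A$.* By (4), $Q$ is constant on the curve $A=0$. On that curve $g_jQ=\lambda\ne0$, so $g_j$ is constant as well.

*Case 2: $\partial A\ne\kappa A$.* Then $\deg Q\le\deg A\le\frac12\deg P$. By the choice of $j$, this forces $k=2$, and $A$, $B$, $Q$ and $g_j$ all have the same degree. Applying Lemma 8.1 to $B$ as well, we get constants $\kappa',\gamma,\gamma'$ with

$$\partial A=\kappa A+\gamma Q,\qquad \partial B=\kappa'B+\gamma'Q .$$

Substitution in (4) gives

$$(\kappa+\kappa')(g_jQ-\lambda)+Q(\gamma B+\gamma'A)=-Q-\partial\lambda .$$

Reducing modulo $Q$ shows that $(\kappa+\kappa')\lambda=\partial\lambda$. Cancelling these terms and dividing by $Q$, we obtain

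$$(\kappa+\kappa')g_j+\gamma B+\gamma'A=-1 .$$

On the curve $g_j=0$, multiply this equation by $A$ and use $AB=-\lambda$. The result is $\gamma'A^2+A-\gamma\lambda=0$. So $A$ takes finitely many values on that irreducible curve, and is therefore a constant $\alpha$ on it. Comparing degrees gives $A=\alpha+\beta g_j$ for a constant $\beta\neq0$. Again $g_j$ is constant on the curve $A=0$. □

**Lemma 8.3** *Suppose that $P$ and some nonconstant $f\in K[y,z]$ are both constant on a curve $H$. Then either some $g_i$ vanishes identically on $H$, or every $f_i$ is constant on $H$.*

**Proof:** Let $f=\tau$ on $H$. As a component of this level set, $H$ is defined over the algebraic closure $L$ of $K(\tau)$.

If no $g_i$ vanishes identically on $H$, then $P$ is a nonzero constant there, so each $f_i$ omits the value $c_i$ on $H$. If $f_i$ is nonconstant on $H$, its omitted values form a finite set defined over $L$, and hence $c_i\in L$.

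But $L$ has transcendence degree at most one over $K$. So at most one $f_i$ is nonconstant on $H$. Since $P$ is a nonzero constant, exactly one is impossible. □

Now let $S$ be a structure without parallel rules, and give it algebraically independent strengths. Order its propositions topologically, with the inputs first. Let $K_w$ be the algebraic closure of the field generated by the strengths of the rules that conclude propositions before $w$. Define $K_w^+$ in the same way, but including the rules that conclude $w$.

Put $c_e=1/r_e$. The $c_e$ for the rules concluding $w$ are algebraically independent over $K_w$, and the values of the premises of $w$ lie in $K_w[y,z]$. For a set $I$ of these rules, $P_I$ is a nonzero constant multiple of $\prod_{e\in I}(F_u-c_e)$, where $u$ is the premise of $e$.

**Lemma 8.4** *Suppose at least two propositions are constant on a curve $H$, and let $u$ and $v$ be the first two, in that order. Then there is a rule $e:u\to v$ such that $F_u=c_e$ on $H$. Every proposition constant on $H$ lies in the span of $e$.*

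**Proof:** Two inputs are independent linear forms on the test plane, so they cannot both be constant on $H$. Hence every proposition $w$ after $u$ that is constant on $H$ is derived. Apply Lemma 8.3 to such a $w$, with $K=K_w$ and $f=F_u$. One of the following holds:

(A) some rule $e':u'\to w$ has $F_{u'}=c_{e'}$ on $H$;

(B) all premises of $w$ are constant on $H$.

The proposition $v$ has at least two distinct premises, but $u$ is the only earlier proposition constant on $H$. So (A) holds for $v$, with $u'=u$. This gives the rule $e$.

For every later $w$, the curve $H$ is now defined over $K_w$. A constant value of $F_{u'}$ on $H$ must then lie in $K_w$, and cannot be $c_{e'}$. So (B) holds for $w$, and induction places $w$ in the span of $e$. □

**Proof of Theorem 3.2:** We first treat algebraically independent strengths.

By Lemma 8.4, there are only finitely many curves on which two propositions are constant. If two values $F_u$ and $F_v$ were algebraically dependent, $F_v$ would be constant on each component of all but finitely many level sets of $F_u$. So the values are pairwise algebraically independent, which proves (i).

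Next we prove, by induction on $w$, that

$$F_w-c\ \text{ is irreducible for every } c\notin K_w^+.\tag{5}$$

This is clear for inputs. Let $w$ be derived. For each rule $e:u\to w$ we have $c_e\notin K_w\supseteq K_u^+$, so $F_u-c_e$ is irreducible by induction. This is (ii) for the rules concluding $w$.

Let $I$ be a set of at least two of these rules, and suppose $P_I-\lambda$ is reducible with $\lambda\ne0$. Lemma 8.2 gives a curve $H$ on which $P_I=\lambda$ and one premise is constant. Since $\lambda\neq0$, Lemma 8.3 shows that all premises of the rules in $I$ are constant on $H$. Lemma 8.4 now has two consequences.

- These premises lie in one span, so $I$ contains no isolated rule. This proves (iii).
- The first two propositions constant on $H$ precede $w$, so $H$ is defined over $K_w$. Therefore $\lambda\in K_w^+$.

Take $I$ to be the set of all rules concluding $w$, so that $F_w-c=-(P_I-(1-c))$. The second consequence gives (5) and completes the induction.

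Conditions (i)–(iii) on the test plane are first-order statements about the strengths, because the degrees of all possible factors are bounded. By elimination of quantifiers over $\mathbb C$, they define a constructible set over $\mathbb Q$. This set contains a point with algebraically independent coordinates. Its complement therefore lies in the zero set of a nonzero polynomial with rational coefficients.

Finally, for positive strengths, the highest-degree part of each polynomial in (ii) and (iii) is a monomial in $x_1,\dots,x_n$. Restriction to the test plane thus preserves its degree, and would turn a proper factorization into a proper factorization. Polynomials that differ on the plane also differ in $n$ variables. Hence (i)–(iii) hold in $n$ variables as well. □

## References

[Bodin et al., 2007] Bodin, A., Dèbes, P., and Najib, S. (2007). Irreducibility of hypersurfaces. arXiv:math/0701919.

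[Dahlgren et al., 2026] Dahlgren, I., Marchetti, G. L., and Kohn, K. (2026). Polynomial residual networks are generically identifiable. arXiv:2610.33738.

[Fefferman, 1994] Fefferman, C. (1994). Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10(3):507–555.

[Ginsberg, 1988] Ginsberg, A. (1988). Knowledge-base reduction: a new approach to checking knowledge bases for inconsistency and redundancy. In *Proceedings of AAAI-88*.

[Gupta et al., 2014] Gupta, A., Kayal, N., and Qiao, Y. (2014). Random arithmetic formulas can be reconstructed efficiently. *Computational Complexity*, 23:207–303.

[Kaltofen, 1985] Kaltofen, E. (1985). Polynomial-time reductions from multivariate to bi- and univariate integral polynomial factorization. *SIAM Journal on Computing*, 14(2):469–489.

[Kearns and Mansour, 1998] Kearns, M. and Mansour, Y. (1998). Exact inference of hidden structure from sample data in noisy-OR networks. In *Proceedings of UAI-98*.

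[Kohn et al., 2026] Kohn, K., Marchetti, G. L., Massarenti, A., and Mella, M. (2026). Linear independence of polynomial compositions and identifiability of deep neural networks. arXiv:2608.27113.

[Ling and Valtorta, 1995] Ling, C. X. F. and Valtorta, M. (1995). Refinement of uncertain rule bases via reduction. *International Journal of Approximate Reasoning*, 13.

[Petravchuk and Iena, 2007] Petravchuk, A. P. and Iena, O. G. (2007). On closed rational functions in several variables. arXiv:math/0701588.

[Rosenlicht, 1961] Rosenlicht, M. (1961). Toroidal algebraic groups. *Proceedings of the American Mathematical Society*, 12:984–988.

[Ruppert, 1999] Ruppert, W. M. (1999). Reducibility of polynomials $f(x,y)$ modulo $p$. *Journal of Number Theory*, 77:62–70.

[Schapire, 1994] Schapire, R. E. (1994). Learning probabilistic read-once formulas on product distributions. *Machine Learning*, 14:47–81.

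[Stein, 1989] Stein, Y. (1989). The total reducibility order of a polynomial in two variables. *Israel Journal of Mathematics*, 68:109–122.

[Vlačić and Bölcskei, 2019] Vlačić, V. and Bölcskei, H. (2019). Neural network identifiability for a family of sigmoidal nonlinearities. arXiv:1906.06994.
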